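# A Lower Bound for Every Placement of Centers in Matérn Galerkin Policy Evaluation, and When Trajectory-Aligned Centers Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouland et al. evaluate a feedback policy by a least-squares Galerkin method on the span of $N$ kernel sections, and propose placing the centers by means of the power function. This paper bounds what any placement can achieve. We consider a smooth, exponentially stable closed loop on a positively invariant Lipschitz domain in dimension $d\ge2$, and the Matérn kernel with native space $H^\tau$, $\tau>d/2+1$. Under their source condition, the worst-case native-norm error is at least $cN^{-\tau/d_*}$, where $d_*=d+2/(4\tau-d-1)$. This holds modulo constants, even if the centers are chosen with knowledge of the solution, whereas orthogonal projection achieves $N^{-\tau/d}$. The exponent is sharp on the subclass whose source density, extended by zero, has one $L^2$ derivative along the flow, provided $\tau$ exceeds an explicit threshold set by the linearization. It is then attained by centers placed along closed-loop trajectories, and by no quasi-uniform family.

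## I. Introduction

Let the control-affine system $\dot x=f(x)+g(x)u$, $x\in\mathbb R^d$, be driven to the origin by a feedback $u=\mu(x)$, and write $\psi=f+g\mu$. The cost $v(x_0)=\int_0^\infty(Q+\mu^{\mathsf T}R\mu)\,dt$ of this feedback solves
$$Av:=\psi\cdot\nabla v=b:=-(Q+\mu^{\mathsf T}R\mu),\qquad v(0)=0.\tag{1}$$
Policy iteration alternates between solving (1) and replacing $\mu$ by $\mu^+=-\frac12R^{-1}g^{\mathsf T}\nabla v$.

Galerkin and least-squares methods for (1) go back to [2], [3]. Bouland et al. [1] use the span $H_\Xi$ of kernel sections centered at a finite set $\Xi\subset\Omega$, and compute
$$v_\Xi=\operatorname*{argmin}_{w\in H_\Xi}\|Aw-b\|_{L^2(\Omega)}.\tag{2}$$
They assume that the Galerkin projections are uniformly bounded and that $v=\mathcal Kq$, where $\mathcal K$ is the integral operator of the kernel and $q\in L^2(\Omega)$. Their Theorem 2 then bounds the native-norm error by the maximum of the power function. For a Matérn kernel and $N$ quasi-uniform centers, this is $O(N^{-\tau/d+1/2})$. They suggest adding centers where the power function is largest, and name the adaptation of bases as a future direction.

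There are reasons to hope for the better rate $N^{-\tau/d}$. Orthogonal projection attains it by Schaback's argument [4], and inverse and saturation theorems are given in [5]. For elliptic equations, least-squares kernel methods have optimal-order estimates on quasi-uniform centers [6], [7]. However, $A$ is not elliptic. Least-squares projection can diverge for compact operators [8], and the $L^2$ estimates for least-squares finite elements in transport problems are suboptimal [9]. Flow-aligned meshes restore optimal order for discontinuous Galerkin methods [10], and nodes taken from trajectories are used for value iteration in [11]. The kernel methods in [12]–[14] discretize Lyapunov and Hamilton–Jacobi–Bellman equations differently from (2). We know of no earlier bound for (2) that holds for all center sets and exceeds the error of best approximation.

### A. Summary of New Results

The following assumptions hold throughout.

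- **(A1)** $d\ge2$, and $\Omega$ is the closure of a bounded Lipschitz domain containing $0$. The field $\psi$ is $C^\infty$, the set $\Omega$ is positively invariant, all trajectories in $\Omega$ tend to $0$, and $J=D\psi(0)$ is Hurwitz.
- **(A2)** The kernel is the Matérn kernel with native space $H\simeq H^\tau(\Omega)$, for a real $\tau>d/2+1$.

Constants belong to $H$ and affect neither (2) nor $\mu^+$. We therefore measure the error, for $b=Av$, by
$$E(v,\Xi)=\min_{c\in\mathbb R}\|v-v_\Xi-c\|_H .$$
This is equivalent to the error after both functions are normalized to vanish at $0$. Define
$$\sigma=2\tau-\frac{d+1}2,\qquad d_*=d+\frac1\sigma,\qquad \mathcal B=\{\mathcal Kq:\ \|q\|_{L^2(\mathbb R^d)}+\|Aq\|_{L^2(\mathbb R^d)}\le1\}.$$
Here $q$ is extended by zero and $Aq$ is a distribution on $\mathbb R^d$. Thus $\mathcal B$ lies in the source class of [1]. Let $\lambda$ be the distance from the spectrum of $J$ to the imaginary axis. We prove that
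$$cN^{-\tau/d_*}\le\sup_{v\in\mathcal B}\ \inf_{\#\Xi\le N}E(v,\Xi)\le\inf_{\#\Xi\le N}\ \sup_{v\in\mathcal B}E(v,\Xi)\le CN^{-\tau/d_*},\tag{3}$$
where the last inequality uses the further condition
$$2\tau\lambda>|\operatorname{tr}J|.\tag{4}$$
For a given closed loop, (4) holds once the kernel is smooth enough. It holds for the example and the Matérn-$5/2$ kernel of [1]. Three consequences stand out.

1. No placement, adaptive or not, lets (2) reach the rate $N^{-\tau/d}$ in the worst case.
2. The boundedness hypothesis of [1], even modulo constants, forces $N\gtrsim h^{-d_*}$ at fill distance $h$.
3. The rate in (3) is attained with spacing $h$ across the flow and, away from the origin, spacing $h^{1+1/\sigma}$ along it. Quasi-uniform centers give a strictly worse exponent.

## II. Theoretical Foundations

### A. Symbols and Definitions

We write $\|\cdot\|_s$ and $(\cdot,\cdot)_s$ for the Bessel-potential norm and inner product of $H^s(\mathbb R^d)$. The constants in $\lesssim$ and $\asymp$ depend only on $\Omega,\psi,\tau$ and fixed auxiliary functions. The symbol $D^j$ stands for any derivative of order $j$. We put $\nu=\tau-d/2>1$ and fix an integer $M>2\tau+4d$. Note that
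$$\sigma>1,\qquad \sigma-\tfrac12=2\nu-1+\tfrac d2,\qquad 2\sigma+d+1=4\tau .$$

We cut off $\psi$ outside a neighborhood of $\Omega$, denote its flow by $\phi_t$, and set $A'u=-\operatorname{div}(\psi u)$. After a fixed time, $\phi_t(\Omega)$ lies in a small ellipsoid on which the flow contracts an adapted norm. Together with Liouville's formula, this gives, for fixed $0<\lambda'<\lambda$, all $x,x'\in\Omega$ and all $t\ge0$,
$$|\phi_tx-\phi_tx'|\lesssim e^{-\lambda't}|x-x'|,\qquad \det D\phi_t(x)\asymp e^{t\operatorname{tr}J},\qquad|\psi(x)|\asymp|x|.\tag{5}$$

### B. Matérn Kernels and Native Spaces

Let $L=(1-\Delta)^\tau$, let $\mathfrak K=L^{-1}\delta_0$, and put $\mathfrak K_\xi=\mathfrak K(\cdot-\xi)$. Other length scales reduce to this one by dilation. We have $\mathcal Kq=L^{-1}q$ and
$$(u,\mathfrak K_\xi)_\tau=u(\xi),\qquad(u,\mathcal Kq)_\tau=\int_\Omega uq\,dx.$$
The norm of $H$ is the smallest $\|\cdot\|_\tau$-norm of an extension to $\mathbb R^d$. The functions $\mathcal Kq$ and $\mathfrak K_\xi$, $\xi\in\Omega$, are orthogonal to all functions vanishing on $\Omega$, so they are their own minimal extensions. We write $\mathbf 1$ for the minimal extension of the constant $1$.

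The commutator $[A,L^{-1}]$ has order $-2\tau$ by Theorem 3(1) in the Appendix. Hence
$$\|A\mathcal Kq\|_{s+2\tau}\lesssim\|q\|_s+\|Aq\|_s.\tag{6}$$

The series for the modified Bessel function gives $\mathfrak K=G_1+\Phi G_2$, with $G_1,G_2$ smooth and $G_2(0)\ne0$. Here $\Phi(x)=|x|^{2\nu}$ if $\nu\notin\mathbb N$, and $\Phi(x)=|x|^{2\nu}\log|x|$ otherwise. On bounded sets it follows that
$$|D^i\mathfrak K(x)|\lesssim|x|^{2\nu-j}\qquad(i\le j,\ j>2\nu).\tag{7}$$

Let $\Pi_\Xi$ be the $H$-orthogonal projection onto $H_\Xi$. For $v=\mathcal Kq$ we have $\|v-\Pi_\Xi v\|_H^2=\int q\,(v-\Pi_\Xi v)$. If $\Xi$ has small fill distance $h$, Theorem 3(3) yields the known bound
$$\|v-\Pi_\Xi v\|_H\lesssim h^\tau\|q\|_0.\tag{8}$$

## III. Offline Approximation with Free Centers

### A. The Operator Framework

We first show that $A$ does not hide the singularity of a kernel section. For a ball $B$, let
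$$[F]_B=\min_{\deg P<M}\|F-P\|_{L^2(B)},$$
where $P$ ranges over polynomials. By the cone condition there is $c_\Omega>0$ such that, for $\xi\in\Omega$ and small $s$, the set $\Omega\cap\{c_\Omega s\le|x-\xi|\le s\}$ contains a ball $B_{\xi,s}$ of radius $c_\Omega s$.

**Lemma 1.** *For all small $s$, uniformly in $\xi\in\Omega$,*
$$[A\mathfrak K_\xi]_{B_{\xi,s}}\gtrsim(|\xi|+s)\,s^{\sigma-1/2}.$$

*Proof.* Suppose the bound fails along a sequence with $s\to0$, and substitute $x=\xi+sy$. Pass to a subsequence along which the rescaled balls converge and
$$\frac{\psi(\xi+sy)}{|\xi|+s}\longrightarrow a+a'Jy .$$
By (5), $(a,a')\ne(0,0)$.

Consider the contribution of $G_1$ to $A\mathfrak K_\xi$ and, for integer $\nu$, that of $(\log s)|x|^{2\nu}G_2$. These differ from their Taylor polynomials by $O(s^M|\log s|)=o(s^{2\nu})$. Thus, modulo polynomials of degree below $M$, the function $A\mathfrak K_\xi(\xi+sy)/((|\xi|+s)s^{2\nu-1})$ converges uniformly on the annulus to
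$$G_2(0)\,(a+a'Jy)\cdot\nabla\Phi(y).$$
By assumption, this limit is a polynomial on a ball.

Write $\nabla\Phi(y)=\varphi(|y|)y$. The polynomial $(a+a'Jy)\cdot y$ is nonzero because $\operatorname{tr}J<0$. So $\varphi(|y|)$ is rational on a ball, and by analytic continuation on $\mathbb R^d\setminus\{0\}$. This is impossible, since $\varphi$ either contains a logarithm or is a power whose exponent is not an even integer. ∎

If $A\sum\alpha_i\mathfrak K_{\xi_i}=0$ on $\Omega$, Lemma 1 gives $|\alpha_i|s^{2\nu+d/2}=O(s^{M+d/2})$, so every $\alpha_i$ vanishes. Hence (2) has a unique solution for every $\Xi$, and the persistence of excitation condition of [1] is automatic here.

The next lemma uses an inequality of Lasota–Yorke type. It is the only place where (4) enters.

**Lemma 2.** *There is $T>0$ such that $\mathcal Tu=u-u\circ\phi_T$ satisfies, for all $u\in H$,*
$$\|\nabla u\|_{C(\Omega)}\le2\|\nabla\mathcal Tu\|_{C(\Omega)}$$
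*and, if (4) holds, $\|u-u(0)\|_H\lesssim\|\mathcal Tu\|_H$.*

*Proof.* The first bound holds once $|D\phi_T|\le\frac12$ on $\Omega$.

For the second, put $a=e^{T|\operatorname{tr}J|/2}$. The chain rule, (5), and interpolation of lower derivatives give
$$\|u\circ\phi_T\|_{L^2(\Omega)}\le Ca\|u\|_0,\qquad\|u\circ\phi_T\|_{H^M(\Omega)}\le Ca\big(e^{-M\lambda'T}\|u\|_M+C_T\|u\|_0\big),$$
with $C$ independent of $T$. The right sides are equivalent to weighted $L^2$ norms of $\hat u$. Interpolating, and using an extension operator bounded on both $L^2$ and $H^\tau$, we obtain
$$\|u\circ\phi_T\|_H\le Cae^{-\tau\lambda'T}\|u\|_H+C_T'\|u\|_{L^2(\Omega)}.$$
By (4), the first coefficient is at most $\frac12$ for $\lambda'$ near $\lambda$ and $T$ large. Then
$$\|u\|_H\lesssim\|\mathcal Tu\|_H+\|u\|_{L^2(\Omega)}.$$

Suppose $\|u_n\|_H=1$, $u_n(0)=0$ and $\mathcal Tu_n\to0$. A subsequence converges in $L^2$, and hence in $H$ by the last inequality. Its limit satisfies $u=u\circ\phi_T$, so $u\equiv u(0)=0$. This contradicts $\|u\|_H=1$. ∎

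### B. A Lower Bound for All Centers

As in lower bounds for quadrature [15], we test against a function that vanishes at every center. Here it must also differ from a prescribed function by the derivative, along the flow, of a small function.

The distribution $L\mathbf 1$ is smooth inside $\Omega$. Choose a flow box $U$, compactly contained in $\operatorname{int}\Omega\setminus\{0\}$, on which $L\mathbf 1$ vanishes either identically or nowhere. Give it coordinates $(t,y)\in(-4,5)\times(-4,5)^{d-1}$ in which $A$ is a constant multiple of $\partial_t$, and write $dx=\mathcal J\,dt\,dy$. Take $\varpi\in C_c^\infty(U)$, positive on $[-2,3]^d$, such that $\varpi\mathcal JL\mathbf 1$ is constant on that cube.

Fix nonzero functions $\beta\in C_c^\infty(0,1)$ and $\omega=\partial_{y_1}^M\omega_0$, with $\omega_0\in C_c^\infty((0,1)^{d-1})$. For $k\in\mathbb N$, divide $(0,1)^{d-1}$ into open cubes $S$ of side $1/k$. Let $\omega_S$ be the translate of $\omega(k\,\cdot)$ supported in $S$, and set
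$$p_k(t,y)=\beta(t)\sum_S\omega_S(y).$$
Both $p_k$ and $Ap_k$ are bounded uniformly in $k$. Integrating by parts $M$ times shows that their $H^{-M}$ norms are $O(k^{-M})$. Interpolation and (6) give
$$\|p_k\|_0+\|Ap_k\|_0\lesssim1,\qquad\|A\mathcal Kp_k\|_0\lesssim k^{-2\tau}.\tag{9}$$

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. Let $\mathcal G$ consist of at least half of the cubes, and let $u=\beta\sum_{S\in\mathcal G}\omega_S$. Suppose that a smooth $\chi$, supported in $[-2,3]^d$, satisfies*
$$\partial_t\chi=u\ \text{ on }\Xi\cap U,\qquad\|\chi\|_0+k^{-2\tau}\|\chi\|_{2\tau}\le\varepsilon_0.$$
*Then $E(\mathcal Kp_k,\Xi)\gtrsim k^{-\tau}$.*

*Proof.* Let $v=\mathcal Kp_k$, and let $e=v-v_\Xi-c\mathbf 1$ with $\|e\|_\tau=E(v,\Xi)$. Put $F=\varpi(u-\partial_t\chi)$.

Since $F$ vanishes on $\Xi$, we have $(v_\Xi,F)_\tau=0$. Also $(\mathbf 1,F)_\tau$ is a multiple of $\int(u-\partial_t\chi)\,dt\,dy=0$. As $p_ku=u^2$, it follows that
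$$(e,F)_\tau=\int\varpi\mathcal Ju^2\,dt\,dy+\int\partial_t(\varpi\mathcal Jp_k)\,\chi\,dt\,dy\ge c_1-C\varepsilon_0,$$
with $c_1>0$ independent of $k$.

The operator $L\varpi A+A'\varpi L$ has order $2\tau$, because its terms of order $2\tau+1$ cancel. Therefore
$$|(e,\varpi A\chi)_\tau|\lesssim\|Ae\|_{L^2(\Omega)}\|\chi\|_{2\tau}+\|e\|_\tau\|\chi\|_\tau.$$
Comparing with $w=0$ in (2) and using (9) gives $\|Ae\|_{L^2(\Omega)}\lesssim k^{-2\tau}$. Moreover $\|\varpi u\|_\tau\lesssim k^\tau$, and $\|\chi\|_\tau\le\varepsilon_0k^\tau$ by interpolation. Altogether,
$$c_1\le C\varepsilon_0+Ck^\tau\|e\|_\tau .$$
Choose $\varepsilon_0$ small. ∎

**Theorem 1.** *Assume (A1) and (A2). There is $c>0$ such that for every $N\ge1$ some $v\in\mathcal B$ satisfies*
$$E(v,\Xi)\ge cN^{-\tau/d_*}\qquad\text{for all }\Xi\subset\Omega\text{ with }\#\Xi\le N.$$

*Proof.* Let $\varepsilon$ be the reciprocal of a large integer and let $C_1\ge2$. Both are fixed at the end. Set
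$$k=\lceil C_1N^{1/d_*}\rceil,\qquad n=\lceil k^{1+1/\sigma}\rceil,\qquad\ell=\varepsilon/(2n).$$
We take $v$ to be a fixed multiple of $\mathcal Kp_k$, which lies in $\mathcal B$ by (9). Given $\Xi$, let $\mathcal G$ consist of the cubes $S$ whose tube $[0,1]\times S$ contains at most $n$ centers. Since $nk^{d-1}\ge2N$, these are at least half of the cubes. It remains to construct $\chi$.

*Step 1: moving mass into gaps.* Divide $[0,1]$ into blocks of length $\varepsilon$, and each block into $2n$ open cells of length $\ell$. Fix $S\in\mathcal G$. In each block, choose $n$ cells containing no $t$-coordinate of a center in the tube.

Distribute the integral of $\beta$ over the block equally among these cells, using scaled copies of one smooth bump. The resulting function $\beta_S$ has bounded height, since $\varepsilon/(n\ell)=2$. The primitive $\eta_S(t)=\int_0^t(\beta-\beta_S)$ vanishes at all block endpoints and outside $[0,1]$. Hence
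$$|\eta_S|\lesssim\varepsilon,\qquad|D^i\eta_S|\lesssim\ell^{1-i}\quad(i\ge1),$$
with constants independent of $\varepsilon$. The function $\bar\chi=\sum_{S\in\mathcal G}\eta_S\omega_S$ satisfies $\partial_t\bar\chi=u$ on $\Xi\cap U$.

*Step 2: keeping fine scales only near the centers.* Let $s_j=2^{-j}/k$ for $0\le j\le m$, where $s_m\le\ell<2s_m$. Let $\chi_j$ be the mollification of $\bar\chi$ in $t$ at scale $s_j$, and put $\chi_{m+1}=\bar\chi$. Each $\eta_S$ is uniformly Lipschitz, and a $y$-derivative costs a factor $k\le1/s_j$. Thus, for $i\ge0$,
$$|D^i\chi_0|\lesssim\varepsilon k^i,\qquad|D^i(\chi_{j+1}-\chi_j)|\lesssim s_j^{1-i}.$$
For $j=m$ we have also used the derivative bounds of Step 1.

Let $\theta_j$ be the indicator of the $2s_j$-neighborhood of $\Xi\cap U$ in the $(t,y)$ coordinates, mollified at scale $s_j$. It equals $1$ near every center, satisfies $|D^i\theta_j|\lesssim s_j^{-i}$, and has support of volume $O(Ns_j^d)$. Define
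$$\chi=\chi_0+\sum_{j=0}^m\theta_j(\chi_{j+1}-\chi_j).$$
Near each center $\chi=\bar\chi$, so $\partial_t\chi=u$ on $\Xi\cap U$.

*Step 3: the size of $\chi$.* The pointwise bounds give $\|\chi\|_0\lesssim\varepsilon+1/k$. The $j$th summand has $H^s$ norm $O(N^{1/2}s_j^{1-s+d/2})$ for integer $s\ge0$, and by interpolation for real $s\ge0$. Summing the geometric series,
$$\|\chi\|_{2\tau}\lesssim\varepsilon k^{2\tau}+N^{1/2}\ell^{1/2-\sigma}\lesssim\big(\varepsilon+\varepsilon^{1/2-\sigma}C_1^{-d_*/2}\big)k^{2\tau}.$$
The last step uses the identity
$$\tfrac12d_*+\big(1+\tfrac1\sigma\big)\big(\sigma-\tfrac12\big)=2\tau .$$
Choose $\varepsilon$ small and then $C_1$ large. Lemma 3 completes the proof. ∎

**Corollary 1.** *Assume (A1) and (A2).*

1. *Suppose $\Xi$ has $N$ points and small fill distance $h$, and $E(v,\Xi)\le\Lambda\|v-\Pi_\Xi v\|_H$ for all $v\in\mathcal B$. Then $\Lambda\gtrsim(Nh^{d_*})^{-\tau/d_*}$.*
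2. *If the centers are at least $\varrho$ apart, with $\varrho$ small, then $\sup_{v\in\mathcal B}E(v,\Xi)\gtrsim\varrho^{\tau-1/2}$.*

*Proof.* Part 1 follows from Theorem 1 and (8).

For part 2, let $\mathcal G$ contain all cubes. At each center $\xi=(t_\xi,y_\xi)\in[0,1]^d$, multiply $u(\xi)(t-t_\xi)$ by a cutoff of radius $c\varrho$ that equals $1$ near $\xi$. The supports are disjoint, so the sum $\chi$ satisfies $\|\chi\|_0\lesssim\varrho$ and $\|\chi\|_{2\tau}\lesssim\varrho^{1-2\tau}$. Apply Lemma 3 with $k=\lceil C\varrho^{-1+1/(2\tau)}\rceil$ and $C$ large. ∎

### C. Centers Along Trajectories

For small $h>0$, define
$$\rho(x)=|x|+h,\qquad\delta(x)=h\,\big(h/\rho(x)\big)^{1/\sigma}.$$
Then
$$\delta\le h\le\rho,\qquad\rho\,\delta^\sigma=h^{\sigma+1},\qquad\Big(\frac{\delta(x')}{\delta(x)}\Big)^\sigma=\frac{\rho(x)}{\rho(x')}\le1+\frac{|x-x'|}h.\tag{10}$$
Let $W(x)=\int_0^\infty|\psi(\phi_tx)|\,dt$ be the remaining length of the trajectory from $x$. By (5), $W$ is Lipschitz on $\Omega$. The centers are built in three steps.

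1. Choose seeds $\zeta_1,\zeta_2,\dots$ with arcs $\gamma_j=\{\phi_t\zeta_j:0\le t\le1\}$. The seed $\zeta_j$ maximizes $W$ among the points of $\Omega$ at distance at least $h$ from $\{0\}\cup\gamma_1\cup\dots\cup\gamma_{j-1}$. Stop when no such point remains, which happens because the seeds are $h$-separated.
2. Extend the arcs to $\Gamma_j=\{\phi_t\zeta_j:0\le t\le2\}$, and let $\Gamma=\bigcup_j\Gamma_j$.
3. Take a maximal set $Y\subset\Omega$ whose distinct points satisfy $|\xi-\xi'|\ge\max(\delta(\xi),\delta(\xi'))$. For a large fixed $C_0$, put
$$\Xi_h=Y\cap\bigcup_{x\in\Gamma}B(x,C_0\delta(x)).$$

By maximality and (10), each $x\in\Omega$ is within $2\delta(x)$ of $Y$. For $\xi_i\in\Xi_h$ we write $\delta_i=\delta(\xi_i)$ and $\rho_i=\rho(\xi_i)$.

**Lemma 4.** *For a suitable $C_0$ and all small $h$, the following hold.*

1. *A ball of radius $a\lesssim h$ meets $O(1)$ arcs $\Gamma_j$, each within a subarc of length $O(a)$.*
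2. *For every $x$, $\sum_{\xi_i\in B(x,h)}\delta_i\lesssim h$. Moreover $\#\Xi_h\lesssim h^{-d_*}$.*
3. *If $z\in C(\mathbb R^d)$ vanishes on $\Xi_h$ and $x\in\Gamma$, then*
$$|z(x)|\lesssim\min_{\deg P<2M}\|z-P\|_{L^\infty(B(x,C_0\delta(x)))}.$$

*Proof.* (1) Let $i<j$ and $s,t\in[0,2]$ with $|s-t|\le1$. We claim that $\eta=|\phi_s\zeta_i-\phi_t\zeta_j|\gtrsim h$.

If $s\ge t$, flowing backward gives $h\le|\phi_{s-t}\zeta_i-\zeta_j|\lesssim\eta$. If $s<t$, the point $x=\phi_{t-s}\zeta_j$ satisfies $|x-\zeta_i|\lesssim\eta$. The order of the seeds then gives
$$|\zeta_j-x|\le W(\zeta_j)-W(x)\le W(\zeta_i)-W(x)\lesssim\eta,$$
so $h\le|\zeta_i-\zeta_j|\lesssim\eta$. This proves the claim.

A packing argument, applied to the time intervals $[0,1]$ and $[1,2]$ separately, bounds the number of arcs. The length of an arc between two points is the difference of their $W$-values, which proves the second assertion.

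(2) The centers in $B(x,h)$ lie within $O(\delta(x))$ of $O(1)$ arcs of length $O(h)$, and are $c\delta(x)$-separated. There are thus $O(h/\delta(x))$ of them. Cover $\Omega$ by $O(h^{-d})$ such balls and use $h/\delta\lesssim h^{-1/\sigma}$.

(3) The set $\Omega\cap B(x,C_0\delta(x)/2)$ contains a ball of radius $cC_0\delta(x)$. By (10), each point of that ball is within $2(1+C_0)^{1/\sigma}\delta(x)$ of $Y$. Since $\sigma>1$, this is an arbitrarily small fraction of the radius when $C_0$ is large, and the nearby points of $Y$ belong to $\Xi_h$.

By Markov's inequality and norm equivalence, a polynomial of degree below $2M$ is then bounded on $B(x,C_0\delta(x))$ by a constant times its maximum modulus over the centers in that ball. At those centers $P=P-z$, and the claim follows. ∎

The next lemma recovers coefficients by diagonal dominance, a device also used for Bernstein inequalities in [16].

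**Lemma 5.** *There are disjoint balls $B_i\subset\Omega$ of radii comparable to $\delta_i$ such that every $w=\sum\alpha_i\mathfrak K_{\xi_i}\in H_{\Xi_h}$ satisfies*
$$h^{2\sigma+2}\sum_i\frac{\alpha_i^2}{\delta_i}\lesssim\sum_i[Aw]_{B_i}^2.$$

*Proof.* Take $B_i=B_{\xi_i,\kappa\delta_i}$, with $\kappa<\frac12$ to be fixed. Put $a_i=|\alpha_i|\rho_i\delta_i^{\sigma-1/2}$. By (10), the left side of the assertion equals $\sum a_i^2$. Lemma 1 gives
$$|\alpha_i|\,[A\mathfrak K_{\xi_i}]_{B_i}\gtrsim\kappa^{2\nu+d/2}a_i.$$

For $j\ne i$, let $d_{ij}=|\xi_i-\xi_j|$ and $D_{ij}=d_{ij}/\delta_i\ge1$. By (7), on $B_i$ we have
$$|D^MA\mathfrak K_{\xi_j}|\lesssim(\rho_j+d_{ij})\,d_{ij}^{2\nu-1-M}.$$
Taylor's theorem yields $|\alpha_j|\,[A\mathfrak K_{\xi_j}]_{B_i}\lesssim\kappa^{M+d/2}\Theta_{ij}a_j$, where
$$\Theta_{ij}=(\delta_i/\delta_j)^{\sigma-1/2}\,(1+d_{ij}/\rho_j)\,D_{ij}^{2\nu-1-M}.$$

By (10), the first two factors and the ratio $\delta_i/\delta_j$ are each at most $2D_{ij}$. Hence $D_{ji}\le2D_{ij}^2$ and
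$$\Theta_{ij}\lesssim D_{ij}^{-4d-1}\lesssim D_{ji}^{-2d-1/2}.$$
For fixed $i$, the centers with $D_{ij}\le n$ are $\delta_i/(2n)$-separated, so there are $O(n^{2d})$ of them. The row and column sums of $\Theta$ are therefore bounded. Schur's test gives
$$\kappa^{2\nu+d/2}\|a\|_{\ell^2}\lesssim\Big(\sum_i[Aw]_{B_i}^2\Big)^{1/2}+\kappa^{M+d/2}\|a\|_{\ell^2},$$
with a constant independent of $\kappa$. Since $M>2\nu$, a small $\kappa$ absorbs the last term. ∎

### D. Offline Rates of Convergence

Differentiating an approximation normally costs one power of $h$. On $\Xi_h$, the derivative along the flow costs none.

**Lemma 6.** *For $v\in\mathcal B$ and $\Xi=\Xi_h$, we have $\|A(v-v_\Xi)\|_{L^2(\Omega)}\lesssim h^{2\tau}$.*

*Proof.* Write $v=\mathcal Kq$. Let $r$ equal $A(v-v_\Xi)$ on $\Omega$ and zero elsewhere, and put $z=L^{-1}A'r$. Then $z(\xi)=\int_\Omega r\,A\mathfrak K_\xi$. The normal equations of (2) give
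$$z|_\Xi=0,\qquad\|r\|_0^2=\int_\Omega qz\,dx.$$
By Theorem 3(1), with $z_1=-L^{-1}r$,
$$z=Az_1+z_0,\qquad\|z_0\|_{2\tau}+\|z_1\|_{2\tau}\lesssim\|r\|_0.\tag{11}$$

*Step 1: $z$ is small on the arcs.* For a fixed large $C$, the balls $B_i'=B(\xi_i,C\delta_i)$ have bounded overlap, and every $B(x,C_0\delta(x))$ with $x\in\Gamma$ lies in one of them. Let $\epsilon_i$ be the uniform distance on $B_i'$ from $z$ to the polynomials of degree below $2M$.

Let $P_i$ be a best uniform approximation to $\nabla z_1$ on $B_i'$ of degree below $M$, so that $|P_i|\lesssim\|r\|_0$ there. Let $\psi_i$ be the Taylor polynomial of $\psi$ at $\xi_i$ of degree $M-1$. Then
$$z-\psi_i\cdot P_i=\psi\cdot(\nabla z_1-P_i)+(\psi-\psi_i)\cdot P_i+z_0.$$
Apply Theorem 3(2) to $\nabla z_1\in H^{2\tau-1}$ and to $z_0\in H^{2\tau}$, using $|\psi|\lesssim\rho_i$ on $B_i'$ and $\delta_i\le\rho_i$. The middle term is $O(\delta_i^M\|r\|_0)$, and $\sum\delta_i^d\lesssim1$. We obtain
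$$\sum_i\rho_i^{-2}\delta_i^{1-2\sigma}\epsilon_i^2\lesssim\|r\|_0^2.$$
Parts 1 and 3 of Lemma 4, together with (10), now give
$$\sum_j\int_{\Gamma_j}z^2\,ds\lesssim\sum_i\delta_i\epsilon_i^2\lesssim h^{2\sigma+2}\|r\|_0^2,\tag{12}$$
where $ds$ denotes arc length.

*Step 2: time averages of $z$ are small on $\Omega$.* Define
$$F_0=\int_0^1z\circ\phi_t\,dt,\qquad F_1=\int_0^1(1-t)\,z\circ\phi_t\,dt.$$
Since $(Az_1)\circ\phi_t=\partial_t(z_1\circ\phi_t)$, integration by parts and (11) give $\|F_l\|_{2\tau}\lesssim\|r\|_0$ for $l=0,1$.

The speed on $\Gamma_j$ is comparable to $|\zeta_j|\ge h$. Choose $O(|\zeta_j|/h)$ points on each $\gamma_j$, with spacing at most $h$. Together they form a set $Z$ of fill distance at most $3h$ in $\Omega$. For $x\in Z\cap\gamma_j$,
$$F_l(x)^2\le\int_0^2z(\phi_t\zeta_j)^2\,dt\lesssim|\zeta_j|^{-1}\int_{\Gamma_j}z^2\,ds.$$
By (12),
$$h^d\sum_{x\in Z}F_l(x)^2\lesssim h^{2\sigma+d+1}\|r\|_0^2=h^{4\tau}\|r\|_0^2 .$$
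Theorem 3(3) then yields $\|F_l\|_{L^2(\Omega)}\lesssim h^{2\tau}\|r\|_0$.

*Step 3: duality.* We have $z=F_0-AF_1$. The function $A'q=-Aq-q\operatorname{div}\psi$ is bounded in $L^2(\mathbb R^d)$ and supported in $\Omega$. Hence
$$\|r\|_0^2=\int_\Omega qF_0-\int_\Omega(A'q)F_1\lesssim h^{2\tau}\|r\|_0.\qquad∎$$

**Theorem 2.** *Assume (A1) and (A2). For small $h$, the set $\Xi=\Xi_h$ has $O(h^{-d_*})$ points, and every $v\in\mathcal B$ satisfies*
$$\|\nabla(v-v_\Xi)\|_{C(\Omega)}\lesssim h^{2\tau-1-d/2}.$$
*If (4) also holds, then $E(v,\Xi)\lesssim h^\tau$.*

*Proof.* Write $v_\Xi=\sum\alpha_i\mathfrak K_{\xi_i}$ and $e=v-v_\Xi$, as functions on $\mathbb R^d$. We have
$$[Av_\Xi]_{B_i}\le\|Ae\|_{L^2(B_i)}+[Av]_{B_i},$$
and $\|Av\|_{2\tau}\lesssim1$ by (6). Lemma 6 and Theorem 3(2) give $\sum[Av_\Xi]_{B_i}^2\lesssim h^{4\tau}$. By Lemma 5,
$$\sum_i\alpha_i^2/\delta_i\lesssim h^{d-1}.$$

For $u\in H^\tau(\mathbb R^d)$, Lemma 4(2) and the Sobolev inequality on cubes of side $h$ give
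$$\sum_i\delta_iu(\xi_i)^2\lesssim h^{1-d}\big(\|u\|_0^2+h^{2\tau}\|u\|_\tau^2\big).$$
Since $(e,u)_\tau=\int qu-\sum\alpha_iu(\xi_i)$, the Cauchy–Schwarz inequality yields
$$|(e,u)_\tau|\lesssim\|u\|_0+h^\tau\|u\|_\tau.\tag{13}$$

Split $e=e_-+e_+$ into its Fourier components at frequencies below and above $1/h$. Taking $u=e_+$ and then $u=Le_-$ in (13) gives
$$\|e_+\|_\tau\lesssim h^\tau,\qquad\|e_+\|_0\lesssim h^{2\tau},\qquad\|e_-\|_{2\tau}\lesssim1.$$

Next, $\mathcal Te=-\int_0^T(Ae)\circ\phi_t\,dt$. Positive invariance and Lemma 6 give $\|\mathcal Te\|_{L^2(\Omega)}\lesssim h^{2\tau}$. Therefore
$$\|\mathcal Te_-\|_{L^2(\Omega)}\lesssim h^{2\tau},\qquad\|\mathcal Te_-\|_{H^{2\tau}(\Omega)}\lesssim1.$$
Interpolating and adding $\mathcal Te_+$, we obtain $\|\mathcal Te\|_H\lesssim h^\tau$. The scaled Sobolev inequality also gives
$$\|\nabla\mathcal Te\|_{C(\Omega)}\lesssim h^{-1-d/2}\big(\|\mathcal Te\|_{L^2(\Omega)}+h^\tau\|\mathcal Te\|_H\big)\lesssim h^{2\tau-1-d/2}.$$
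Both estimates now follow from Lemma 2. ∎

**Corollary 2.** *Under (A1), (A2) and (4), all inequalities in (3) hold.*

*Proof.* Combine Theorem 1 with Theorem 2 for $h=CN^{-1/d_*}$. Small $N$ are covered by enlarging the constant. ∎

**Observations.**

(1) Quasi-uniform sets have separation $\varrho\gtrsim N^{-1/d}$. By Corollary 1, their exponent is at most $(\tau-\frac12)/d$, which is smaller than $\tau/d_*$ because $d\sigma>2\tau-1$. Repeatedly maximizing the power function produces quasi-uniform sets [17], so that rule does not attain (3).

(2) If $g$ is bounded on $\Omega$, Theorem 2 bounds the uniform error in $\mu^+$ by $O(h^{2\tau-1-d/2})$ for $v\in\mathcal B$. This requires neither (4) nor bounded Galerkin projections. We do not claim that this exponent is sharp.

(3) The lower bound uses (2) only through $\|A(v-v_\Xi)\|_{L^2(\Omega)}\lesssim\|Av\|_{L^2(\Omega)}$. It therefore persists if one imposes $w(0)=0$, or inserts a weight bounded above and away from zero.

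(4) The function in Theorem 1 depends on $N$ and need not be positive. For centers fixed in advance, the bound carries over to actual costs. Indeed, $v(0)$ and $\nabla v(0)$ are $O(k^{-M})$. They can be removed by a smooth change of $q$ of that size, which does not affect the proof for large $k$. Then $|Av|\lesssim|x|^2$. If $v_0$ is the cost for a state penalty $Q\gtrsim|x|^2$, then $v_0\pm cv$ are the costs for the positive definite penalties $Q\mp cAv$, with $c$ small. By linearity, one of them has error at least $cE(v,\Xi)$.

## IV. An Example

For the system simulated in [1], the optimal feedback gives
$$\psi(x)=\Big(-x_1+x_2,\ \ -\tfrac12x_1-\tfrac12x_2\big(1+(\cos2x_1+2)^2\big)\Big).$$
Every square $[-a,a]^2$ is positively invariant, as the signs of $\psi$ on its sides show. The function $\frac12x_1^2+x_2^2$ is a strict Lyapunov function, and the eigenvalues of $J$ are $-3\pm\sqrt{7/2}$.

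For $\nu=5/2$ we have $\tau=7/2$, $\sigma=11/2$ and $d_*=24/11$. Condition (4) reads $7(3-\sqrt{7/2})>6$, which is true. The worst-case native-norm errors over $\mathcal B$ compare as follows.

| Method and centers | Error |
|---|---|
| (2), quasi-uniform, conditional bound of [1] | $O(N^{-5/4})$ |
| (2), any quasi-uniform family | $\gtrsim N^{-3/2}$ |
| (2), best possible centers | $\asymp N^{-77/48}$ |
| Orthogonal projection, quasi-uniform | $O(N^{-7/4})$ |

The optimal construction uses $O(1/h)$ trajectory arcs, with spacing of order $h^{13/11}$ away from the origin.

## V. Conclusion

With Matérn kernels, the method (2) needs at least a constant times $k^{d_*}$ centers to resolve wave number $k$ across the flow, wherever they are placed. On the class $\mathcal B$ and under (4), centers along trajectories attain the resulting rate.

Two questions remain open. For the full source class $q\in L^2(\Omega)$, the lower bound holds but we have not proved a matching upper bound. We also do not know whether a different grading of the centers can remove (4).

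## VI. Appendix

Besides standard extension, embedding and interpolation theorems for Sobolev spaces, the proofs use the following results.

**Theorem 3.**

1. *(Pseudodifferential calculus [18].) The operators $L^{\pm1}$, $A$, $A'$ and multiplication by a $C_c^\infty$ function have symbols in $S^m_{1,0}$, with $m=\pm2\tau,1,1,0$ respectively. An operator of order $m$ maps $H^s(\mathbb R^d)$ boundedly into $H^{s-m}(\mathbb R^d)$ and does not enlarge singular supports. Operators of orders $m,m'$ have a product of order $m+m'$ and a commutator of order $m+m'-1$.*

2. *(Bramble–Hilbert lemma [19], scaled and summed.) Let $0<s\le M$ and $F\in H^s(\mathbb R^d)$. For balls $B_i$ of radii $a_i\le1$ with bounded overlap,*
$$\sum_ia_i^{-2s}[F]_{B_i}^2\le C\|F\|_s^2.$$
*If $s>d/2$, then also*
$$\sum_ia_i^{d-2s}\min_{\deg P<M}\|F-P\|_{L^\infty(B_i)}^2\le C\|F\|_s^2.$$

3. *(Sampling inequality [20].) Let $s>d/2$, and let the finite set $Z\subset\Omega$ have fill distance at most $h$, with $h$ small. Then*
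$$\|F\|_{L^2(\Omega)}\le C\big(h^s\|F\|_{H^s(\Omega)}+h^{d/2}\|F\|_{\ell^2(Z)}\big).$$
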